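# Sensor Gain Control for Vector Gauss-Markov Processes: The Price of Time Invariance and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kalman-Bucy estimation of an $n$-dimensional controllable Gauss-Markov process through a sensor whose deterministic gain is bounded in Frobenius norm. The cost is a weighted sum of mean-square error and mutual information. On an infinite horizon, we determine up to absolute constants, for every dimension and weight, the worst-case ratio between the best constant gain and the best time-varying gain. Its supremum over the weight is $\Theta((n/\log n)^{1/4})$. One semidefinite program suffices to find a constant gain meeting this bound. The matching lower bound uses unstable sources. For stable sources the supremum is $n^{1/4-o(1)}$, and a periodic gain can beat every constant gain already in dimension three. On a finite horizon, with the dimension, horizon and weight part of the input, we prove that the optimal cost is NP-hard to approximate within any constant factor, even for stable sources.

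## I. Introduction

This paper concerns the sensor gain control problem of Zinage, Tanaka and Ugrinovskii [1]. A Gauss-Markov source is observed in white noise, and a bounded gain is scheduled to balance the estimation error against the information in the measurements. The information term serves as a proxy for the data rate in remote estimation. For stable scalar sources, [1] shows that an optimal gain is piecewise constant with at most two switches. It leaves open the computation of optimal gains for vector sources and the analysis of the infinite horizon.

Neighboring results suggest that constant gains and convex optimization might settle both questions. Without a gain bound, Tanaka, Skoglund and Ugrinovskii [2] compute the best constant gain by semidefinite programming. Under a spectral-norm bound, [3] proposes a semidefinite relaxation for the best constant gain and finds it numerically exact. When the information term is replaced by a linear measurement cost, Le Ny, Feron and Dahleh [4] show that the optimal long-run cost is given by a convex program in the time-averaged sensor usage. Inapproximability is known for selecting sensors from a finite list [5]. That problem has a discrete feasible set, whereas here the feasible set is convex in $C_t^\top C_t$.

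*Main contributions:* For the gain bound of [1], we show that constant gains can be far from optimal and that the finite-horizon vector problem is intractable unless P = NP. We find the exact order of the worst-case loss of constant gains over controllable sources, and give a design that achieves this order. For stable sources we find the exact exponent. The loss has a simple cause. The error in a slow component depends mainly on the average gain, while the information collected about a fast component is concave in the gain. Sensing in short bursts can therefore preserve accuracy and save information.

Section II states the problem and Section III collects preliminaries. Section IV states and proves the results. Section V concludes.

*Notation:* Logarithms are natural, $I$ is the identity, $e_1,e_2,\dots$ are coordinate vectors, and $\mathrm i=\sqrt{-1}$. A source is *stable* if its drift matrix is Hurwitz.

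## II. Sensor Model and Problem Statement

The source and the sensor output are the $\mathbb R^n$-valued processes
$$dx_t=Ax_t\,dt+B\,dw_t,\qquad dy_t=C_tx_t\,dt+dv_t .$$
Here $x_0\sim\mathcal N(0,X_0)$ with $X_0\succeq0$, the processes $w,v$ are standard Wiener processes, and all three are independent. The pair $(A,B)$ is controllable and $C_t$ is deterministic. With $W=BB^\top$ and $U_t=C_t^\top C_t$, the filtering error covariance solves
$$\dot X_t=AX_t+X_tA^\top+W-X_tU_tX_t. \tag{1}$$
From now on, a *gain* is a bounded measurable function $U_t\succeq0$.

### A. Performance Criteria

Define
$$D_T(U)=\int_0^T\operatorname{Tr}X_t\,dt,\qquad L_T(U)=\int_0^T\operatorname{Tr}(U_tX_t)\,dt .$$
The first is the mean-square error. By Duncan's theorem [6], the second is twice the mutual information between the paths of $C_tx_t$ and $y_t$ on $[0,T]$.

### B. Problem Statement

Given $\alpha>0$, the problem of [1] is to minimize $D_T+\alpha L_T$ subject to $\operatorname{Tr}U_t\le1$. Replacing $x$ by $x/\sqrt\alpha$ and $C$ by $\sqrt\alpha\,C$, and dividing the cost by $\alpha$, gives the equivalent problem
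$$\min_U\ J_T(U)=D_T(U)+L_T(U)\quad\text{s.t.}\quad \operatorname{Tr}U_t\le\alpha\ \ \forall t. \tag{2}$$
We use this form throughout and call its feasible gains *admissible*.

Let $J(U)=\limsup_{T\to\infty}J_T(U)/T$, and define $D(U)$ and $L(U)$ likewise. Write $J^\star$ for the infimum of $J$ over admissible gains, and $J^{\rm c}$ for the infimum over constant admissible gains. The *price of time invariance* is
$$\rho(n,\alpha)=\sup J^{\rm c}/J^\star ,$$
where the supremum is over all $n$-dimensional controllable sources. The supremum over stable ones is denoted by $\rho_{\rm s}(n,\alpha)$.

## III. Preliminaries

### A. Dependence of the Cost on the Gain

The costs make sense for any centered, piecewise mean-square continuous Gaussian process. Write it as $x_t=F_t\xi$, where $\xi$ is a sequence of independent standard normal variables and $F_t:\ell^2\to\mathbb R^n$. Put $G_t=\int_0^tF_s^*U_sF_s\,ds$. The posterior covariance of $\xi$ at time $t$ is $(I+G_t)^{-1}$. Hence the filtering covariance and the smoothing covariance on $[0,T]$ are
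$$X_t(U)=F_t(I+G_t)^{-1}F_t^*,\qquad \Sigma_t(U)=F_t(I+G_T)^{-1}F_t^*. \tag{3}$$
Differentiating in $T$ verifies that
$$L_T(U)=\log\det(I+G_T)=\log\det(I+U^{1/2}\mathcal KU^{1/2}), \tag{4}$$
where $\mathcal K$ is the covariance operator of $x$ on $[0,T]$. The next lemma lists standard consequences. The derivative in (ii) is the I-MMSE relation [7], [8].

**Lemma 1.**

(i) $X_t$ and $\Sigma_t$ are nonincreasing in $U$. For $\theta\ge1$, $\theta X_t(\theta U)\succeq X_t(U)$ and $\theta\Sigma_t(\theta U)\succeq\Sigma_t(U)$.

(ii) $L_T$ is nondecreasing and concave, with $L_T(0)=0$. Its derivative at $U$ in direction $V$ is $\int_0^T\operatorname{Tr}(V_t\Sigma_t(U))\,dt$.

(iii) If $x=x'+x''$ with independent summands, then $L_T'\le L_T\le L_T'+L_T''$. Also, $L_T$ is at most the sum of its values on the intervals of a partition of $[0,T]$, each observed alone.

(iv) Suppose $x,x'$ are jointly Gaussian, $\mathbb E\int_0^T|x|^2$ and $\mathbb E\int_0^T|x'|^2$ are at most $M^2$, and $\mathbb E\int_0^T|x-x'|^2\le\Delta^2$. Then every admissible gain satisfies $|J_T-J_T'|\le2M\Delta(1+\alpha+\alpha M^2)$.

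(v) Suppose a scalar process has expected squared $L^2$ norm at most $E$, and expected squared distance at most $E'$ from a fixed $\ell$-dimensional subspace of $L^2[0,T]$. Under a constant gain $u$,
$$L_T\le\ell\log(1+uE/\ell)+uE'.$$

*Proof.* Part (i) follows from (3), since inversion reverses order. Parts (ii) and (iii) follow from (4), since $G\mapsto\log\det(I+G)$ is monotone, concave and subadditive on positive trace-class operators.

For (iv), Cauchy-Schwarz bounds the trace norm of $G_t-G_t'$ by $2\alpha M\Delta$. This bounds both $|L_T-L_T'|$ and the norm of $(I+G_t)^{-1}-(I+G_t')^{-1}$. By (3), $|D_T-D_T'|\le2M\Delta+2\alpha M^3\Delta$.

For (v), apply Jensen's inequality to the $\ell$ largest eigenvalues of $\mathcal K$. The remaining eigenvalues sum to at most $E'$. ∎

### B. Constant Gains

Let $X_t^\circ$ solve (1) from zero with a constant gain $V$. We use the following Riccati facts [9]. The matrix $X_t^\circ$ is nondecreasing in $t$, and $X_t\succeq X_t^\circ$ for every $X_0$. If $(A,V)$ is detectable, $X_t$ converges from every $X_0$ to the positive definite equilibrium $X(V)$. Otherwise $\operatorname{Tr}X_t^\circ\to\infty$.

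For fixed $B$ and $Q\succeq0$, define
$$\Psi(A,V,Q)=\sup_{t\ge0}\operatorname{Tr}(QX_t^\circ).$$
This is a lower bound on the long-run average of $\operatorname{Tr}(QX_t)$, and $J(V)=\Psi(A,V,I+V)$.

**Lemma 2.** If $\Psi>\theta$ on a compact set of triples $(A,V,Q)$, then $\Psi>\theta$ within some positive distance of that set.

*Proof.* As a supremum of continuous functions, $\Psi$ is lower semicontinuous. ∎

We also use the Yovits-Jackson formula [10]. If a stationary scalar Gaussian process with rational spectral density $\varphi$ is observed with constant gain $u>0$, then
$$L(u)=uD(u)=\frac1{2\pi}\int_{\mathbb R}\log(1+u\varphi(\lambda))\,d\lambda. \tag{5}$$

## IV. Optimal Gain in the Vector Case

Let $r=r(\alpha)$ be the positive solution of
$$r^3\log(1+\alpha/r)=\alpha, \tag{6}$$
and set
$$R(n,\alpha)=\min\{r(\alpha),\ \max\{1,n/\alpha\}\}.$$
With $y=\alpha/r$, equation (6) reads $r^2=y/\log(1+y)$. Thus $r$ increases with $\alpha$ and $1<r^2\le1+y$. Consequently
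$$\alpha\ge2r^3\log r,\qquad r(\alpha)=\Theta\big((\alpha/\log\alpha)^{1/3}\big)\ \text{ as }\alpha\to\infty. \tag{7}$$

**Theorem 1.** Let $n\ge1$ and $\alpha>0$.

(a) For every controllable source, one of the constant admissible gains $\min\{1,\alpha/n\}I$ and $V^\star/r$ has cost at most $2R(n,\alpha)J^\star$. Here $V^\star$ solves the semidefinite program (11) below.

(b) There is an absolute constant $c>0$, and for each $\beta\in(0,1)$ a constant $c_\beta>0$, such that
$$cR(n,\alpha)\le\rho(n,\alpha)\le2R(n,\alpha),\qquad \rho_{\rm s}(n,\alpha)\ge c_\beta R(n,\alpha)^\beta .$$

(c) As $n\to\infty$,
$$\sup_\alpha\rho(n,\alpha)=\Theta\big((n/\log n)^{1/4}\big),\qquad \sup_\alpha\rho_{\rm s}(n,\alpha)=n^{1/4-o(1)} .$$

**Theorem 2.** There are a stable controllable source of dimension three and a weight $\alpha$ for which a periodic admissible gain has cost less than $J^{\rm c}$. For this instance, an optimal gain on $[0,T]$, if piecewise constant, has $\Omega(T)$ switches as $T\to\infty$.

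**Theorem 3.** For every constant $\Gamma>1$, it is NP-hard to approximate the optimal value of (2) within a factor $\Gamma$, given rational $(A,B,X_0,\alpha,T)$ in binary. This holds even if $A$ is Hurwitz and $B$ is a positive multiple of $I$.

Section IV-A proves Theorem 1(a). Section IV-B proves Theorem 2, which shows the burst mechanism in a simple setting. Section IV-C proves the lower bounds in Theorem 1(b), and Section IV-D proves Theorem 3.

Theorem 1(c) follows from (b). Indeed, $r(\alpha)$ increases, $n/\alpha$ decreases, and both have order $(n/\log n)^{1/4}$ at $\alpha=n^{3/4}(\log n)^{1/4}$.

### A. Design of a Constant Gain

*1) Adding an isotropic sensor.* The gain $I+U$ need not be admissible, but it is useful for comparison. By Lemma 1(i) and (ii),
$$L_T(I)\le L_T(I+U)=\int_0^T\operatorname{Tr}\big((I+U_t)X_t(I+U)\big)dt\le J_T(U). \tag{8}$$
In particular $J^\star\ge L(I)>0$. With $\theta=\min\{1,\alpha/n\}$,
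$$J(\theta I)=(1+1/\theta)L(\theta I)\le2\max\{1,n/\alpha\}J^\star .$$
It remains to show that $J(V^\star/r)\le2rJ^\star$.

*2) A convex surrogate.* Define
$$\Phi_T(U)=D_T(U)+L_T(I)+r^{-2}\int_0^T\operatorname{Tr}\big(U_t\Sigma_t(rI)\big)dt .$$
We claim that every admissible $U$ satisfies
$$r^{-1}J_T(U/r)\le\Phi_T(U)\le2J_T(U). \tag{9}$$

For $\theta\in[0,1]$ we have $I+\theta U_t\preceq(r+\theta\alpha)I$. Lemma 1(i) gives
$$\Sigma_t(I+\theta U)\succeq\frac r{r+\theta\alpha}\,\Sigma_t(rI).$$
By (6), the scalar factor integrates to $r^{-2}$ over $\theta\in[0,1]$. Lemma 1(ii) therefore yields
$$L_T(I+U)-L_T(I)\ge r^{-2}\int_0^T\operatorname{Tr}\big(U_t\Sigma_t(rI)\big)dt .$$
With (8), this gives $\Phi_T(U)\le D_T(U)+J_T(U)\le2J_T(U)$.

For the other inequality, Lemma 1(i) gives $D_T(U/r)\le rD_T(U)$. By monotonicity and concavity,
$$L_T(U/r)\le L_T(rI+U/r)\le rL_T(I)+r^{-1}\int_0^T\operatorname{Tr}\big(U_t\Sigma_t(rI)\big)dt .$$
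Adding these bounds proves (9).

*3) Passage to the infinite horizon.* The two-filter smoothing formula [11] states that
$$\Sigma_t(rI)=\big(X_t(rI)^{-1}+Z_{T-t}\big)^{-1}\quad(t>0),$$
where $\dot Z=A^\top Z+ZA-ZWZ+rI$ and $Z_0=0$. By controllability, $Z_t$ converges to the stabilizing equilibrium $Z_\infty$. Put $\Sigma=(X(rI)^{-1}+Z_\infty)^{-1}$. The matrices $\Sigma_t(rI)$ are uniformly bounded, and they tend to $\Sigma$ as $t$ and $T-t$ grow. Hence
$$\frac1T\int_0^T\|\Sigma_t(rI)-\Sigma\|\,dt\to0. \tag{10}$$

Consider the problem
$$\begin{aligned}\min_{Y\succ0,\ V\succeq0}\quad&\operatorname{Tr}(Y^{-1})+r^{-2}\operatorname{Tr}(\Sigma V)\\ \text{s.t.}\quad&YA+A^\top Y+YWY\preceq V,\qquad\operatorname{Tr}V\le\alpha .\end{aligned} \tag{11}$$
Schur complements turn it into a semidefinite program. It is feasible: take $V=(\alpha/n)I$ and $Y=X(V)^{-1}$. Denote its value by $\mu$.

For a feasible pair, put $P=Y^{-1}$ and $A_V=A-PV$. Then
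$$A_VP+PA_V^\top+W+PVP\preceq0 .$$
If $A_V^\top f=\lambda f$ with $f\ne0$ and $\operatorname{Re}\lambda\ge0$, this forces $B^\top f=0$ and $VPf=0$. Then $A^\top f=\lambda f$, contradicting controllability. So $A_V$ is Hurwitz, and the observer with gain $PV^{1/2}$ has steady-state error covariance at most $P$. It follows that $P\succeq X(V)\succeq X(\alpha I)$.

The feasible $Y$ are thus bounded, and (11) has a minimizer $(Y^\star,V^\star)$. Since $D(V^\star)\le\operatorname{Tr}((Y^\star)^{-1})$, equations (9) and (10) give
$$J(V^\star/r)\le r(\mu+L(I)). \tag{12}$$

To bound $\mu$, we use the averaging argument of [4]. Let $U$ be admissible with $J(U)<\infty$. For $t\ge1$, the matrix $Y_t=X_t(U)^{-1}\preceq X_t(\alpha I)^{-1}$ is bounded, and
$$\dot Y_t+Y_tA+A^\top Y_t+Y_tWY_t=U_t .$$
Average over $[1,T]$, and take a subsequence $T\to\infty$ along which the averages of $(Y_t,U_t)$ converge to $(\bar Y,\bar U)$. The maps $Y\mapsto YWY$ and $Y\mapsto Y^{-1}$ are matrix convex. Hence $(\bar Y,\bar U)$ is feasible in (11), and $\operatorname{Tr}(\bar Y^{-1})\le\liminf D_T(U)/T$ along the subsequence.

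By (9) and (10), $\mu+L(I)\le2J(U)$. Together with (12), this proves Theorem 1(a). ∎

**Remark 1.** By (3), $\Phi_T$ is convex. On any finite horizon, (9) shows that minimizing $\Phi_T$ over admissible gains and dividing the minimizer by $r$ solves (2) within a factor $2r$.

### B. Burst Sensing in Dimension Three

Let $s$ be the stationary solution of $ds=-as\,dt+dw$. Let $q$ be an independent stationary complex Ornstein-Uhlenbeck process with drift coefficient $-b+\mathrm i\omega$. Scale it so that $\eta=\operatorname{Re}q$ has covariance $30e^{-b|t|}\cos\omega t$. Set
$$z=s+\eta,\qquad x=(z,\ \varepsilon\operatorname{Re}q,\ \varepsilon\operatorname{Im}q).$$
This source is stable and controllable. We choose, in this order, $a>0$ small, $b$ large, $\alpha$ large, $\omega$ large and $\varepsilon>0$ small.

*1) Constant gains.* First observe only $z$, with gain $u$. The spectral density $\varphi$ of $\eta$ is at most $60/b$ and has integral $60\pi$. By (5),
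$$L(u)=\sqrt{u+a^2}-a+\frac1{2\pi}\int\log\Big(1+u\varphi(\lambda)\frac{\lambda^2+a^2}{\lambda^2+a^2+u}\Big)d\lambda .$$
The fraction lies between $1-u/(\lambda^2+u)$ and $1$. Using $\log(1+v)\ge v-v^2$, the last term is at least $30u(1-O(1/b))$, uniformly in $\omega$ and $0<u\le2$. In this range, the error in $z$ plus the information cost is
$$(1+1/u)L(u)\ge30+30u+\frac1{\sqrt{u+a^2}+a}-O(1/b).$$
Since $\min_{u>0}(30u+u^{-1/2})=3(7.5)^{1/3}>5.87$, this exceeds $35.8$ for small $a$ and large $b$. The cost also exceeds $35.8$ at $u=0$, where it is $30+1/(2a)$, and for $u\ge2$, where it is at least $L(2)$.

In the coordinates $(z,q)$, any constant admissible gain for $x$ equals $ue_1e_1^\top+O(\alpha\varepsilon)$ with $u\in[0,\alpha]$. Lemma 2 gives $J^{\rm c}\ge35.8$ for small $\varepsilon$.

*2) A periodic gain.* Observe $z$ with gain $\alpha$ on each interval $[4j,4j+1/\alpha)$, and use zero gain elsewhere. Estimate $z_t$ by $\sqrt\alpha$ times the output increment over the last completed burst. This estimate is the burst average of $z$ plus an independent standard normal variable.

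The burst average of $\eta$ tends to zero in mean square as $\omega\to\infty$. Also $\mathbb E(s_t-s_{t'})^2\le|t-t'|$, and the time since the start of the last completed burst averages $2+1/\alpha$. Thus
$$D\le30+1+2+o(1),$$
where $o(1)$ can be made arbitrarily small by the stated choices of parameters.

By Lemma 1(iii), we may bound the information for $s$ and $\eta$ separately. For $s$ alone, the same estimate shows that the error variance is at most $5$ at the start of each burst after the first. During the burst $\dot X\le1-\alpha X^2$, so $X_t\le(1/5+\alpha t)^{-1}+t$, with $t$ measured from its start. The burst contributes at most $\log6+1/(2\alpha)$.

For $\eta$, apply Lemma 1(v) to the span of $\cos\omega t$ and $\sin\omega t$, with $E=30/\alpha$ and $E'=60b/\alpha^2$. The burst contributes at most $2\log16+60b/\alpha$. Altogether,
$$J\le33+\tfrac14\log1536+o(1)<34.9 .$$

*3) Number of switches.* The relatively open sets $\{V:\operatorname{Tr}((I+V)X_t^\circ)>35.5\}$ increase with $t$ and cover the compact set of constant admissible gains. One of them, say at $t=t_*$, is the whole set.

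A constant piece of length $\tau$ therefore costs at least $35.5(\tau-t_*)$, whatever its initial covariance. A gain with $N$ pieces has $J_T\ge35.5(T-Nt_*)$. For large $T$ the optimal cost is at most $34.9T$, so optimality requires $N=\Omega(T)$. This proves Theorem 2. ∎

### B′. Notation for the Lower Bound

The next construction uses one of two real Gauss-Markov models $d\zeta=A_0\zeta\,dt+e_p\,dw$ of dimension $p$.

- **Model I:** $p=1$ and $A_0=1$. Put $\beta=1$.
- **Model II:** $p\ge1$ is fixed, and $A_0$ is the upper shift matrix minus $aI$, with $0<a\le1$. Put $\beta=1-1/(2p)$.

We write $\kappa,\kappa'$ for positive constants that depend only on $p$ and may change from line to line.

### C. Worst-Case Sources

We construct a source with $J^{\rm c}/J^\star\ge\kappa R^\beta$, stable in Model II. This gives both lower bounds in Theorem 1(b). Since the ratio is always at least one, we may assume that $R=R(n,\alpha)$ is large in terms of $p$.

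*1) Construction.* Set
$$h=\frac R{8p},\qquad m=\lceil h\alpha\rceil,\qquad k=n-2pm,\qquad b=hm,\qquad g=h^3\log h .$$
By (7), $g\le\alpha$. Since $n\ge8ph\alpha$, we have $k\ge n/2$.

For $j=1,\dots,m$, let $\zeta_j$ be a complex process whose real and imaginary parts are copies of the model, started at zero. All copies are independent. Put
$$q_j(t)=e^{\mathrm ij\omega t}\zeta_j(t),\qquad s_j=e_1^\top q_j .$$
Complex Wiener noise is rotation invariant, so $q_j$ is a time-invariant controllable system with drift $A_0+\mathrm ij\omega I$. We identify $\mathbb C$ with $\mathbb R^2$.

Let $\eta$ be an independent stationary Gaussian process with the Butterworth spectral density
$$\varphi(\lambda)=\frac{h^{-1}}{1+(\lambda/b)^{2k}} .$$
It has a stable controllable realization with state $(\eta,\eta',\dots,\eta^{(k-1)})$. For $0\le l<k$,
$$\mathbb E|\eta^{(l)}|^2=\frac{mb^{2l}}{2\pi}\int\frac{\theta^{2l}}{1+\theta^{2k}}\,d\theta\le mb^{2l}. \tag{13}$$

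Define the source by
$$z=h^{-1}\sum_{j=1}^m\operatorname{Re}s_j+\eta,\qquad x=(z,\ s_1,\dots,s_m,\ \varepsilon\chi),$$
where $\chi$ lists the remaining coordinates of the $q_j$ and the derivatives $\eta',\dots,\eta^{(k-1)}$. This is an invertible linear image of the joint state, of dimension $2pm+k=n$. The source is controllable, and it is stable in Model II. We will take $a$ and $\varepsilon$ small, independently of $\omega$, and then take $\omega$ large.

There are too many signals $s_j$ to observe individually. All of them can be observed through $z$, but doing so also collects information about $\eta$.

*2) Every constant gain costs at least $\kappa mh^\beta$.* Let $V$ be constant and admissible. Write $u$ for its diagonal entry at $z$, and $V_j$ for its $2\times2$ diagonal block at $s_j$.

*Case A: $u\ge h$.* By Lemma 1(iii), $L(V)$ is at least its value for the part of $x$ generated by $\eta$. In the state coordinates of $\eta$, the gain is $ue_1e_1^\top+O(\alpha\varepsilon)$. At $\varepsilon=0$, formula (5) gives
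$$L\ge\frac b\pi\log\frac32>\frac{hm}{10}.$$
By Lemma 2, $L(V)>hm/10$ for small $\varepsilon$, uniformly over this case.

*Case B: $u<h$.* At least $m/2$ indices satisfy $\operatorname{Tr}V_j\le2\alpha/m\le2/h$. Fix one of them, and reveal $\eta$ and all other $q_{j'}$ to the estimator. This can only reduce the error in $s_j$. The remaining gain, as a quadratic form in $q_j$, is at most
$$3(uh^{-2}+\operatorname{Tr}V_j)|s_j|^2+3\alpha\varepsilon^2|q_j|^2\le\frac9h|s_j|^2+3\alpha\varepsilon^2|q_j|^2 .$$
The right side is invariant under phase rotation. Undoing the rotation and using Lemma 1(i), the long-run error in $s_j$ is at least
$$2\Psi\big(A_0,\ ve_1e_1^\top+3\alpha\varepsilon^2I,\ e_1e_1^\top\big),\qquad v=9/h .$$

In Model I with $\varepsilon=0$, the value of $\Psi$ is $(1+\sqrt{1+v})/v\ge2/v$. In Model II with $a=\varepsilon=0$, the output is an integrated Wiener process, self-similar with index $p-1/2$. Rescaling time by $v^{-1/(2p)}$ shows that its steady-state error is $v^{-\beta}$ times its positive error at unit gain.

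By Lemma 2, in both models the error in $s_j$ is at least $\kappa h^\beta$ for small $a$ and $\varepsilon$. Summing over the selected indices gives $D(V)\ge\kappa mh^\beta$. The two cases yield
$$J^{\rm c}\ge\kappa mh^\beta . \tag{14}$$

*3) Accuracy under a periodic gain.* Let $\delta=h^2/g=1/(h\log h)$. Observe $z$ with gain $g$ on the intervals $[l,l+\delta)$, $l=0,1,\dots$, and use zero gain elsewhere. This gain is admissible. During a burst the output is
$$dy=\delta^{-1/2}\sum_j\operatorname{Re}s_j\,dt+\sqrt g\,\eta\,dt+dv. \tag{15}$$

**Lemma 3.** For large $\omega$, the filtering error covariance of $q=(q_1,\dots,q_m)$ is at most $\kappa'I$ at all times $t\ge p$. The same holds if $\eta$ is deleted from (15).

*Proof.* We estimate $q(t)$ for $t\in[p,p+1)$ from the bursts $\mathcal B=\bigcup_{l=0}^{p-1}[l,l+\delta)$. The estimator's error will not depend on $q(0)$. Since $\eta$ is stationary, integer shifts then cover all $t\ge p$.

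Write
$$q_j(t)=e^{\mathrm ij\omega t}\big(e^{A_0t}q_j(0)+\nu_j(t)\big).$$
The noise responses $\nu_j$ are independent, their laws do not depend on $\omega$, and $\mathbb E|\nu_j(t)|^2\le\kappa'$ for $t\le p+1$. Define real-linear maps $O_j:\mathbb C^p\to L^2(\mathcal B)$ by
$$(O_jf)(t)=\delta^{-1/2}\operatorname{Re}\big(e^{\mathrm ij\omega t}e_1^\top e^{A_0t}f\big),$$
and let $O(f_1,\dots,f_m)=\sum_jO_jf_j$. Each $O_j$ has norm at most $\kappa'$. By the Riemann-Lebesgue lemma, as $\omega\to\infty$,
$$\|Of\|^2\to\frac1{2\delta}\sum_j\int_{\mathcal B}|e_1^\top e^{A_0t}f_j|^2dt\ge\kappa|f|^2 .$$
The inequality is immediate in Model I. In Model II, $e_1^\top e^{A_0t}f_j$ is $e^{-at}$ times a polynomial of degree below $p$. Interpolation at $t,t+1,\dots,t+p-1$ recovers $f_j$ with a bound uniform over $t,a\in[0,1]$.

Thus $(O^*O)^{-1}\preceq\kappa'I$ for large $\omega$. Use the least-squares estimate $\hat q(0)=(O^*O)^{-1}O^*dy$, where $O^*dy$ is the corresponding vector of stochastic integrals over $\mathcal B$. Its error is $(O^*O)^{-1}$ applied to a sum of three independent terms.

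- The measurement noise contributes covariance $(O^*O)^{-1}\preceq\kappa'I$.
- The term $\sqrt g\,O^*\eta$ tends to zero in mean square, by Riemann-Lebesgue and dominated convergence.
- The last term is $O^*\sum_jd_j$, where $d_j=\delta^{-1/2}\operatorname{Re}(e^{\mathrm ij\omega t}e_1^\top\nu_j)$ and $\mathbb E\|d_j\|^2\le\kappa'$. For $j'\ne j$, $O_{j'}^*d_j$ tends to zero in mean square in the same way. The blocks $O_j^*d_j$ are independent and centered, with second moments at most $\kappa'$.

The total error covariance is therefore at most $\kappa'I$ for large $\omega$. Propagating the estimate to time $t<p+1$ and including the errors $\nu_j(t)$ changes only the constant. Deleting $\eta$ simply removes the second term. ∎

Estimate $\eta$ and its derivatives by zero. Lemma 3 and (13) give $D\le\kappa'm$ once $\varepsilon$ is small.

*4) Information under the periodic gain.* We use Lemma 1(iii) to treat the signals and $\eta$ separately. With $\eta$ deleted, Lemma 3 bounds the error variance of $\sum_j\operatorname{Re}s_j$ by $\kappa'm$. By (15), the integrand of $L_T$ is at most $\kappa'm/\delta$ during bursts and zero elsewhere. Its long-run average is at most $\kappa'm$.

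For $\eta$, put
$$\ell=\lceil2\log h\rceil<k,\qquad \tau=\frac{\ell}{e^2b}.$$
On an interval of length at most $\tau$, the expected energy of $\eta$ is at most $m\tau=\ell/(e^2h)\le1$. Subtract its Taylor polynomial of degree $\ell-1$ at the left endpoint. By (13), the remainder at each point has root-mean-square value at most
$$\sqrt m\,\frac{(b\tau)^\ell}{\ell!}\le\sqrt m\,e^{-\ell}.$$
Its expected energy is thus at most $h^{-4}$. By Lemma 1(v), the interval contributes at most
$$\ell\log(1+g)+gh^{-4}\le5\ell\log h .$$
Since $\delta/\tau=e^2m/(\ell\log h)\ge1$, each burst splits into at most $2\delta/\tau$ such intervals. The contribution of $\eta$ is at most $10e^2m$ per period.

We have shown that $J^\star\le\kappa'm$. With (14), this gives $J^{\rm c}/J^\star\ge\kappa R^\beta$ and completes the proof of Theorem 1. ∎

### D. Hardness on a Finite Horizon

We use the following result of Bellare, Goldwasser, Lund and Russell [12], in the form used in [13]. For every constant $\gamma>1$, given subsets $S_1,\dots,S_N$ of a finite set $\mathcal E$ and an integer $K\ge1$, it is NP-hard to distinguish these cases:

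- **Yes:** some $K$ of the sets partition $\mathcal E$.
- **No:** every cover of $\mathcal E$ uses at least $\gamma K$ sets.

Reductions from exact cover were used for sparse linear systems in [13] and for sensor selection in [5]. Here the information cost takes over the role of a cardinality constraint.

*1) An auxiliary process.* By repeating sets, assume $N\ge\max\{|\mathcal E|,K,60\gamma\}$. Put
$$m=N^{16},\qquad\alpha=N^{12},\qquad T=mN+1 .$$
Let $\xi_1,\dots,\xi_m\in\mathbb R^{\mathcal E}$ be independent with law $\mathcal N(0,N^{10}I)$. Index the first $mN$ unit time slots by pairs $(i,j)$, with $i\le m$ and $j\le N$. Define $z=(z^0,\dots,z^m)$ as follows.

- In slot $(i,j)$, $z^0=N^{-6}\mathbf 1_{S_j}^\top\xi_i$ and the other coordinates vanish.
- In the last slot, $z^0=0$ and $z^i=\mathbf 1_{\mathcal E}^\top\xi_i$ for $i\ge1$.

We first analyze (2) for $z$, and then approximate $z$ by a time-invariant source.

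*2) The Yes case.* Observe $z^0$ with gain $\alpha$ in each slot $(i,j)$ for which $S_j$ belongs to the partition. Such a slot reveals $\mathbf 1_{S_j}^\top\xi_i$ with noise variance one. Summing these measurements estimates the final value of $z^i$ with error variance $K$. The total expected energy of $z^0$ is at most $m$. Hence
$$J_T\le m+mK+mK\log(1+N^{11})\le12mK\log N. \tag{16}$$

*3) The No case.* For any admissible gain, define
$$u_{ij}=\alpha^{-1}\int_{\text{slot }(i,j)}(U_t)_{00}\,dt,\qquad v_i=\int_{T-1}^T(U_t)_{ii}\,dt .$$
Call $i$ *covered* if the sets $S_j$ with $u_{ij}\ge N^{-5}$ cover $\mathcal E$. By (4),
$$L_{T-1}=\sum_i\log\det\Big(I+N^{10}\sum_ju_{ij}\mathbf 1_{S_j}\mathbf 1_{S_j}^\top\Big).$$

For a covered $i$, choose an inclusion-minimal subcover. It has at least $\gamma K$ members, and each contains an element that lies in no other member. The Gram matrix of their indicator vectors therefore dominates $I$. The $i$th summand is then at least $\gamma K\log(1+N^5)$. If at least $m/2$ indices are covered, we obtain
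$$J_T\ge\tfrac52\gamma mK\log N. \tag{17}$$

Suppose instead that more than $m/2$ indices are uncovered. Since $\sum_iv_i\le\alpha$, at most $m/4$ indices have $v_i>4N^{-4}$. Thus at least $m/4$ uncovered indices have $v_i\le4N^{-4}$.

Fix such an $i$, and an element $e\in\mathcal E$ missed by its sets. Let $H$ be the posterior precision matrix of $(\xi_1,\dots,\xi_m)$ at any time in the last slot. Its diagonal entry at $(i,e)$ is at most
$$N^{-10}+N\cdot N^{-5}+v_i\le6N^{-4}.$$
Cauchy-Schwarz gives $f^\top H^{-1}f\ge f_l^2/H_{ll}$ for every vector $f$ and index $l$. The error variance of $z^i$ is therefore at least $N^4/6$. Hence $D_T\ge mN^4/24$. Since $N\ge60\gamma$ and $K\le N$, (17) holds again.

*4) Time-invariant realization.* Write $z_t=F(t)\xi$ with $\xi$ standard normal. The matrix $F$ is a rational step function. Its dimensions, entries and number of steps are polynomially bounded in $N$, as are $\alpha$ and $T$. By Lemma 1(iv), a suitable inverse-polynomial $L^2$ error changes the cost of every admissible gain by at most one.

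Let $P$ be the degree-$d$ Bernstein polynomial of $F$ on $[0,T]$. For an interval indicator on $[0,1]$, the Bernstein error is at most one everywhere. By Chebyshev's inequality, it is at most $1/(4d\theta^2)$ at distance more than $\theta$ from the endpoints. So $e^{-at}P(t)$ approximates $F$ in $L^2$ to any prescribed inverse-polynomial accuracy, with $d$ and $1/a$ polynomially bounded integers. The coefficients of $P$ are computable in polynomial time.

The process
$$\tilde x_t=e^{-at}\big(P(t)\xi,\ \varepsilon P'(t)\xi,\ \dots,\ \varepsilon P^{(d)}(t)\xi\big)$$
satisfies $\dot{\tilde x}=A\tilde x$. Here $A+aI$ is block superdiagonal with blocks $\varepsilon^{-1}I,I,\dots,I$, so $A$ is Hurwitz. Take the source with this $A$, with $x_0=\tilde x_0$ and with $B=\varepsilon^2I$.

For $\varepsilon\le1$ and $t\le T$, we have $\|e^{At}B\|\le\varepsilon e^T$, and the derivatives of $P$ are bounded by $2^{\operatorname{poly}(N)}$. A choice $\varepsilon=2^{-\operatorname{poly}(N)}$ therefore brings $x$ within the required distance of $(z,0,\dots,0)$. Appending zero coordinates does not change the optimal value. All data, including $X_0$, are rational and computable in polynomial time.

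By (16) and (17), the optimal value is at most $13mK\log N$ in the Yes case and at least $2\gamma mK\log N$ in the No case. Since $\gamma$ is arbitrary, Theorem 3 follows. ∎

**Remark 2.** Since $\sqrt\alpha=N^6$ is an integer, the data remain rational in the original normalization of [1].

## V. Conclusion and Future Work

Under the Frobenius gain bound of [1], the worst-case price of time invariance over controllable sources and weights has order $(n/\log n)^{1/4}$. Periodic on-off sensing of a single coordinate exhibits this loss, and a constant gain that meets the bound can be found with one semidefinite program. The two-switch structure of the scalar problem fails in dimension three. The finite-horizon optimal cost has no polynomial-time constant-factor approximation unless P = NP.

Our worst-case sources have widely separated scales, and the results do not determine the price for well-conditioned sources. They also leave open the case $n=2$, the exact order for stable sources, and the complexity of the infinite-horizon problem. The lower bounds do not address the spectral-norm constraint of [3].
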